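# Closed Loop Planning from Resets Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent explores an unknown stochastic environment by running episodes from its initial position. At each of $H$ steps it takes one of $K$ actions and sees one of $B$ observations, whose law may depend on the whole past. The guarantees known for finding a near-optimal closed-loop policy in this setting scale with the number $(KB)^H$ of histories. We prove that the minimax number of episodes is $\max(K,B)^{H+o(H)}$. This holds for fixed $K,B\ge2$, returns in $[0,1]$, and any accuracy between a fixed inverse power of $H$ and $1/8$. Thus, when $B\le K$, closed-loop planning has the same exponential cost as open-loop planning. Our subexponential factor is $\exp(H/(\log H)^{1/10})$, and we show that a factor $\exp(\Omega(H/\log H))$ is necessary when $B\ge K$. For discounted environments, we deduce that the minimax exponent of the simple regret is $(1+o(1))\log(1/\gamma)/\log\max(K,B)$ as the discount factor $\gamma$ tends to $1$.

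## 1 Introduction

We study planning in a stochastic environment that can be restarted, but cannot be resumed from an intermediate position. The agent has a set $A$ of $K\ge2$ actions and receives observations in a set $O$ of size $B\ge2$. A *history* of length $t$ is an element of $(A\times O)^t$. The agent explores for $N$ episodes and then recommends a *policy*, which selects each action as a function of the current history. Figure 1 gives the protocol.

> **Exploration with observations and resets.**
>
> Known to the agent: $K$, $B$, the horizon $H$, the number of episodes $N$.
>
> Unknown to the agent: the observation laws $p(\cdot\mid h,a)$, and for each history $h$ of length $H$ a law $\nu(h)$ on $[0,1]$ with mean $v(h)$.
>
> Each episode starts from the empty history $h_0$.
>
> (1) For $t=1,\dots,H$, the agent chooses $a_t$ and observes $o_t\sim p(\cdot\mid h_{t-1},a_t)$. The history becomes $h_t=h_{t-1}a_to_t$.
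>
> (2) The agent receives a return drawn from $\nu(h_H)$.
>
> Goal: output a policy $\pi$ whose expected return $V^\pi$ is close to $V=\max_\pi V^\pi$.

Figure 1: Exploration with observations and resets.

We make no Markov or mixing assumption. The model therefore contains every POMDP (partially observable Markov decision process) with $B$ observations and total reward in $[0,1]$, whatever its hidden state space.

We also consider the *discounted* version of the problem. Episodes then have any length, and the budget is a total number $n$ of actions. After step $t$ the agent receives $\gamma^tY_t$, where $Y_t\in[0,1]$ is drawn from a law $\nu(h_t)$. It finally recommends a first action $a(n)$ and incurs the **simple regret**
$$r_n=V-V(a(n)),$$
where $V(a)$ is the best value of a policy that starts with $a$.

Without observations, this is the problem of Bubeck and Munos (2010). They found the minimax exponent $\min(1/2,\log(1/\gamma)/\log K)$ for the simple regret. They compete with the best fixed sequence of actions, and propose this open-loop benchmark as a cheaper substitute for the best policy. This raises the question of how much is saved by giving up feedback.

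Existing bounds suggest that a factor $B^H$ is saved. If histories are treated as states, optimal algorithms for tabular problems need about $(KB)^H$ episodes (Zhang et al., 2024). The same order comes from algorithms for tree-form decision problems (Fiegel et al., 2023), and from importance sampling over all policies (Kearns et al., 1999; Jia et al., 2023). The standard lower bound is $K^H$ (Krishnamurthy et al., 2016), and a counting argument gives $B^H$.

Our main contribution is to show that these two costs do not multiply. Write
$$G=\max(K,B).$$
For fixed $K$ and $B$, we prove that $G^{H+o(H)}$ episodes suffice to find a complete policy with inverse polynomial error. When $K=B$, this is roughly the square root of the number of histories. When $B\le K$, giving up feedback saves nothing in the exponent.

The exploration strategy is simple: random actions are drawn once for each history and then reused across episodes. The difficulty lies in recovering the optimal value from the small part of the tree that is visited.

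**Outline.** Section 2 states the lower bounds and explains informally where uniform planning loses. Section 3 describes the algorithm and states the main result. Section 4 compares it with earlier work and lists open questions. All proofs are in the Appendix.

**Notations.** Logarithms are natural. The prefix of length $i$ of a history $h$ is $h_{\le i}$. We write $p(h)$ for the product of the observation probabilities along $h$, and $\pi(h)$ for the product of the action probabilities of a possibly randomized policy $\pi$. For a function $f$ on the histories of a given length,
$$\langle\pi,f\rangle=\sum_x\pi(x)p(x)f(x),\qquad \mathcal Tf=\max_\pi\langle\pi,f\rangle .$$
Constants in $O(\cdot)$ may depend on $K$, $B$ and the accuracy exponent $s$ below. In bounds on $r_n$ they may depend on every parameter except $n$ and the environment.

## 2 Minimax lower bounds

### 2.1 Statements

**Theorem 1** *Fix $K,B\ge2$ and let $H$ be large enough. An agent that returns a $1/8$-optimal policy with probability at least $3/4$ in every environment must use*
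$$N\ge\max\left\{\frac{K^H}{4},\ B^H\exp\left(\frac{H}{30\log H}\right)\right\}$$
*episodes.*

The first term is classical. The second shows that, for $B\ge K$, no bound of the form $G^H\,\mathrm{poly}(H)$ can hold.

**Theorem 2** *Fix $K,B\ge2$, $\gamma\in(0,1)$ and $\zeta>0$. In the discounted problem, every agent satisfies*
$$\sup_{p,\nu}\mathbb Er_n=\Omega\left(n^{-(1+\zeta)\frac{\log1/\gamma}{\log G}}\right).$$

### 2.2 Uniform planning

This subsection is informal. Suppose that the observations are uniform. If the actions are redrawn uniformly in each episode, it takes $(KB)^H$ episodes to visit a given complete history.

Suppose instead that one random action is attached to each history, once and for all. The resulting policy has $B^H$ complete histories, and about $B^H$ episodes visit all of them. On average it shares $(B/K)^H$ of them with any fixed policy $\pi$. So when $B\ge K$, a few such frozen policies suffice to evaluate $\pi$.

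They do not suffice to evaluate all policies at once, since the logarithm of their number is of order $B^H$. We will cut the horizon into short windows and refine the value estimates in successive rounds. In each window, the earlier rounds provide a short list of policies, and in most rounds it is enough to evaluate that list.

## 3 FRP (Frozen Random Planning)

Fix $s\ge1$ and let $\varepsilon=H^{-s}$. Put $m=\lceil(\log H)^{1/9}\rceil$ and $T=\lceil H/m\rceil$. After adding fewer than $m$ dummy steps, an episode consists of $T$ *windows* of $m$ steps. An *exit* of a window is an element $x\in(A\times O)^m$.

Each exit has $D$ replicas. A *node* of level $t$ is a sequence $u=((x_1,i_1),\dots,(x_t,i_t))$ of exits and replica indices, and it represents the history $x_1\cdots x_t$. Nodes of level $T$ are *leaves*. Inside the window that starts at $u$, the notations $p(\cdot)$, $\langle\cdot,\cdot\rangle$ and $\mathcal T$ refer to the environment started from the history of $u$.

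The parameters are
$$\alpha=\frac1{6m^2},\quad \beta=\frac{4\alpha}m,\quad U=18m^6\log K,\quad J=\left\lceil\frac{6T}m\right\rceil,$$
$$q=m\log(KB),\quad D=\lceil120q\rceil,\quad \delta=\left(\frac{\varepsilon}{16T}\right)^q .$$
The set of *thresholds* is $\mathcal G=\{1,\frac12,\frac14,\dots,\tau_0\}$, where $\tau_0$ is the largest power of two not exceeding $\varepsilon/(8T)$. Finally $R=R_1R_2$, where $R_1=144m^5$ and $R_2$ is the smallest odd integer above $8\log(2(J|\mathcal G|+1)^{U+1}/\delta)$. Both $D$ and $R$ are polylogarithmic in $H$.

### 3.1 The FRP algorithm

The exploration is given in Figure 2. It does not depend on the environment or on the results of earlier episodes.

> **Frozen Random Planning: exploration.**
>
> For each node $u$ that is not a leaf, draw independent tables $\sigma_{u,1},\dots,\sigma_{u,R}$. A table assigns an independent uniform action to each history of length less than $m$. The tables are kept for all episodes.
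>
> In each episode, start at the root and repeat $T$ times, from the current node $u$:
>
> (1) Draw $k\in\{0,\dots,m\}$, $r\in\{1,\dots,R\}$ and $i\in\{1,\dots,D\}$ uniformly.
>
> (2) Play $k$ fresh uniform actions, then follow $\sigma_{u,r}$ until the end of the window.
>
> (3) If the exit is $x$, move to the node $(u,(x,i))$.

Figure 2: Frozen Random Planning.

We describe the estimate of $V$ as if $p$ were known and $v$ could be read at the frequently visited leaves. The Appendix replaces both by empirical versions. We also allow a known baseline $b$ with $b\le v\le b+1$. For Figure 1 one takes $b=0$, and other baselines are used in the discounted problem.

**Evaluating one policy.** In the window of $u$, let $k(x)$ be the smallest $k\in\{0,\dots,m\}$ such that
$$K^{i+1-k}\,p(x_{\le i})\le1\quad\text{for all }k\le i<m. \tag{1}$$
An exit $x$ *matches* a table if its last $m-k(x)$ actions are those prescribed by the table. It is *probed* if it matches one of the tables of $u$. For a window policy $\pi$ and a function $g$ on the exits, let
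$$Y_r(\pi,g)=\sum_x\pi(x)p(x)g(x)\,K^{m-k(x)}\,\mathbb 1\{x\text{ matches }\sigma_{u,r}\}.$$
Split these $R$ numbers into $R_2$ groups of size $R_1$, and let $\mathrm{Est}(\pi,g)$ be the median of the group averages. It uses $g$ only at probed exits.

**Pruning.** For a node $u$ with exits $x_1,\dots,x_t$, let $\omega(u)=\prod_{l\le t}p(x_l)K^{-k(x_l)}$, each factor being computed in its own window. We replace $v$ by $b$ at the leaves with
$$\omega(u)<\omega_0:=\tfrac{\varepsilon}{4}\,(K^2mG^m)^{-T}.$$

**Rounds.** Each node receives numbers $L_0(u)\le\dots\le L_J(u)\le L_0(u)+1$. At a leaf, $L_0=b$ and $L_j=v$ for $j\ge1$. At any other node, let $f_j(x)$ be the average of $L_j$ over the $D$ replicas of the exit $x$, and set $L_0(u)=\mathcal Tf_0$. For $j\ge1$ and $\tau\in\mathcal G$, put
$$\Delta_j=f_j-f_{j-1},\qquad d_{j,\tau}=\min(\Delta_j/\tau,1),\qquad g_{j,\tau}=f_{j-1}/\tau+d_{j,\tau}.$$

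For a function $F$ on the exits, let $\pi_F$ maximize $\langle\pi,F\rangle+\mathrm{Ent}(\pi)$, where $\mathrm{Ent}(\pi)$ is the expected sum of the entropies of the $m$ action distributions. The *candidates* for $(j,\tau)$ are the policies $\pi_F$ with
$$F=\beta\Big(f_{j-1}/\tau+\sum_{l=1}^{M}g_{j_l,\tau_l}\Big),\qquad 0\le M\le U,\quad 1\le j_l<j,\quad\tau_l\in\mathcal G. \tag{2}$$
Let $\tilde f_j$ equal $f_j$ at probed exits and $f_{j-1}$ at the others. Then $L_j(u)$ is the largest of the three numbers
$$L_{j-1}(u),\qquad \mathcal T\tilde f_j,\qquad \max_{\tau\in\mathcal G}\ \max_{\pi\text{ candidate for }(j,\tau)}\Big[\langle\pi,f_{j-1}\rangle+\tau\big(\mathrm{Est}(\pi,d_{j,\tau})-\alpha\big)\Big], \tag{3}$$
truncated at $L_0(u)+1$. The estimate is $\widehat V=L_J(\text{root})$.

Round $j$ at a node uses round $j$ of its probed children, but only the earlier rounds of its other children. Call a node *needed* if $\omega(u)\ge\omega_0$ and fewer than $J$ of the exits on its path are unprobed. Then $\widehat V$ reads $v$ only at needed leaves.

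To obtain a policy, FRP fixes the actions one depth at a time. It follows the actions already chosen, and applies the estimate to the remaining horizon from the histories it reaches.

### 3.2 Main result

**Theorem 3 (Main Result)** *Fix $K,B\ge2$ and $s\ge1$. For all $H$ larger than some $H_0(K,B,s)$, and in every environment, FRP uses at most*
$$\max(K,B)^H\exp\left(\frac{H}{(\log H)^{1/10}}\right)$$
*episodes and returns, with probability at least $3/4$, a policy $\pi$ with $V^\pi\ge V-H^{-s}$.*

**Theorem 4** *Fix $K,B\ge2$ and $\zeta\in(0,1)$. There is $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1)$, some agent for the discounted problem satisfies, uniformly over environments,*
$$\mathbb Er_n=O\left(n^{-(1-\zeta)\frac{\log1/\gamma}{\log G}}\right).$$

**Remark 1** *By Theorems 1 and 3, the minimax number of episodes is $G^{H+o(H)}$ for every accuracy in $[H^{-s},1/8]$. For $B\ge K$ it is $B^H\exp(H/(\log H)^{\Theta(1)})$, so the slow convergence of the exponent is a property of the problem.*

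**Remark 2** *The upper bounds are asymptotic. Our proof needs a very large $H_0$ and a $\gamma_0$ very close to $1$, and we make no claim about practical horizons.*

## 4 Discussion

**Comparison with tabular and policy-class bounds:** A finite-horizon problem with $S$ states needs of order $SK/\varepsilon^2$ episodes in the worst case, up to factors polynomial in $H$ and logarithms (Domingues et al., 2021; Zhang et al., 2024). Theorem 3 shows that history trees are far from this worst case at inverse polynomial accuracy. Uniform exploration with importance weights needs of order $K^H\log|\Pi|/\varepsilon^2$ episodes for a policy class $\Pi$ (Kearns et al., 1999; Jia et al., 2023). For the class of all policies, Theorem 3 replaces the product of $K^H$ and $\log|\Pi|$ by their maximum, up to a subexponential factor. We know of no earlier guarantee with a base smaller than $KB$ for unrestricted environments.

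**Comparison with open-loop planning:** Bubeck and Munos (2010) observed that, for $K\gamma^2>1$, noise in the rewards does not change the worst-case exponent of deterministic planning. Theorems 2 and 4 give an analogue for feedback. If $B\le K$, the ratio of the closed-loop exponent to the open-loop exponent tends to one as $\gamma\to1$, under the same reset-only access. If $B>K$, it tends to $\log K/\log B$.

**Comparison with generative models:** When a fully observed simulator can be resumed from any visited state, the cost of choosing one action need not depend on the number of successors (Kearns et al., 2002; Grill et al., 2016; Beck et al., 2023). Particle planners for POMDPs also resume the simulator, and use the observation density (Lim et al., 2023). FRP has neither resource. It pays to return to a history, which is why $B$ appears.

**Origin of the tools:** Successive refinements of a value estimate are in the spirit of multilevel Monte Carlo, applied to Bellman equations by Beck et al. (2023). The candidates (2) are iterates of optimistic follow-the-regularized-leader (Rakhlin and Sridharan, 2013) with the causal entropy of Ziebart et al. (2010). Enumerating the rounds in which a learner might err is a device of Ben-David et al. (2009). The median of means goes back to Nemirovsky and Yudin (1983). Lemma 9 uses a cut argument in the manner of Menger's theorem. The lower bounds use moment matching (Lepski et al., 1999) and bounded indistinguishability (Nisan and Szegedy, 1994; Bogdanov et al., 2016).

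**Open questions:** (i) For $B\ge K$, is the subexponential factor $\exp(\Theta(H/\log H))$? What is it for $B<K$? (ii) What is the minimax exponent for a fixed $\gamma$? (iii) Is there an optimistic version of FRP whose cost adapts to the number of near-optimal histories?

## Appendix A. Proof of Theorem 3

Lemmas 5 and 6 prepare Lemma 7, which describes one window. In all but $U$ rounds, most of the increment of the children reaches the parent in the same round. In the other rounds a small fraction still does, and the rest is delayed by one round. Lemma 8 bounds overestimation. Lemma 9 is the key step: it shows that this small fraction keeps the total delay below $J$. Lemma 10 combines these facts.

Throughout, $H$ is large and $\psi=T\log\log H$. We write $V(u)$ for the optimal value from $u$ after pruning, and $\pi^*$ for an optimal window policy at $u$. Neither depends on the tables.

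**Lemma 5** *For every window policy $\pi$ and every $g$ with values in $[0,1]$, the variable $Y_r(\pi,g)$ has mean $\langle\pi,g\rangle$ and variance at most $m$. Moreover $\sum_x\pi(x)K^{k(x)}\le K^2mG^m$.*

**Proof:** An exit matches the table $\sigma$ with probability $K^{k(x)-m}$, which gives the mean. Let $M_i$ be the conditional expectation of $Y_r$ given the entries of $\sigma$ at lengths less than $i$. Then
$$M_{i+1}-M_i=\sum_{h\text{ of length }i}\ \sum_a y(h,a)\big(K\mathbb 1\{\sigma(h)=a\}-1\big),$$
where $y(h,a)\ge0$ is the contribution to $M_i$ of the exits $x$ through $(h,a)$ with $k(x)\le i$.

By (1), such an exit has importance weight at most $K^{i-k(x)}\le1/(Kp(h))$ in $M_i$. The exits through $h$ have total probability at most $p(h)$ under $\pi$. Hence $y(h,a)\le1/K$. The entries $\sigma(h)$ are independent, so the conditional variance of $M_{i+1}-M_i$ is at most $K\sum y(h,a)^2\le M_i$. Since $\mathbb EM_i\le1$, the total variance is at most $m$.

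Condition (1) fails for $k=0$, so $k(x)\ge1$. By minimality, $K^{k(x)}<K^{i+2}p(x_{\le i})$ for some $i<m$. Since $\sum_x\pi(x)p(x_{\le i})=B^{m-i}$, summing over $i$ gives the last claim. ■

Call a node *good* if $|\mathrm{Est}(\pi,d_{j,\tau})-\langle\pi,d_{j,\tau}\rangle|\le\alpha$ for all $j$ and $\tau$, whenever $\pi$ is $\pi^*$ or a candidate for $(j,\tau)$. Call it *bad* otherwise. There are at most $2(J|\mathcal G|+1)^{U+1}$ such pairs $(\pi,d_{j,\tau})$, and they depend only on the tables strictly below the node. By Lemma 5 and Chebyshev's inequality, a group average errs by more than $\alpha$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-R_2/8}$. Thus each node is bad with probability at most $\delta$.

**Lemma 6** *For $1\le l\le M$, let $g_l=e_l+d_l$ be functions on the exits, with $0\le d_l\le1$. Let $\pi_l=\pi_F$ for $F=\beta(g_1+\dots+g_{l-1}+e_l)$. If $\langle\pi^*,g_l\rangle-\langle\pi_l,g_l\rangle>\alpha$ for every $l$, then $M\le U$.*

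**Proof:** Let $\Phi(F)=\max_\pi(\langle\pi,F\rangle+\mathrm{Ent}(\pi))$. It is computed by the recursion
$$\Phi_x=F(x),\qquad \Phi_h=\log\sum_a\exp\Big(\sum_op(o\mid h,a)\Phi_{hao}\Big),$$
and $\pi_F(a\mid h)$ is proportional to the corresponding exponential.

If $0\le d\le1$, replacing $F$ by $F+\beta d$ increases each $\Phi_h$ by some $c_h\in[0,\beta]$. By Hoeffding's lemma,
$$c_h=\log\sum_a\pi_F(a\mid h)\,e^{\sum_op(o\mid h,a)c_{hao}}\le\sum_{a,o}\pi_F(a\mid h)p(o\mid h,a)c_{hao}+\frac{\beta^2}8.$$
Hence $\Phi(F+\beta d)\le\Phi(F)+\beta\langle\pi_F,d\rangle+m\beta^2/8$.

Let $F_l=\beta(g_1+\dots+g_l)$. Since $\pi_l$ attains $\Phi(F_{l-1}+\beta e_l)$, that number is at most $\Phi(F_{l-1})+\beta\langle\pi_l,e_l\rangle$. Therefore
$$\Phi(F_l)\le\Phi(F_{l-1})+\beta\langle\pi_l,g_l\rangle+m\beta^2/8.$$
Now $\Phi(0)=m\log K$ and $\Phi(F_M)\ge\langle\pi^*,F_M\rangle$. Summing gives $M\beta(\alpha-m\beta/8)\le m\log K$, that is, $M\le m^2\log K/(2\alpha^2)=U$. ■

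**Lemma 7** *Let $u$ be good and put $\eta=K^{-m}/2$. Then $L_j(u)\le\mathcal Tf_j$ for all $j$. Moreover, there are a set $Z$ of at most $U$ rounds, and sets of exits $E_j$ of probability at most $1/m$ under $\pi^*$, such that for $1\le j\le J$,*
$$L_j(u)\ge\big\langle\pi^*,\,f_{j-1}+\theta_j\Delta_j\mathbb 1_{E_j^c}\big\rangle-\tau_0,\qquad \theta_j=\begin{cases}1-1/m&\text{if }j\notin Z,\\ \eta&\text{if }j\in Z.\end{cases} \tag{4}$$

**Proof:** At a good node, by induction on $j$, each term of (3) is at most $\mathcal Tf_j\le L_0(u)+1$. This proves the first claim and shows that the truncation has no effect.

Let $\tau(j)$ be the smallest threshold $\tau$ for which $\{\Delta_j>\tau\}$ has probability at most $1/m$ under $\pi^*$. Set
$$E_j=\{\Delta_j>\tau(j)\},\qquad I_j=\langle\pi^*,\min(\Delta_j,\tau(j))\rangle.$$
It suffices to prove that $L_j(u)\ge\langle\pi^*,f_{j-1}\rangle+\theta_jI_j-\tau_0$. If $\tau(j)=\tau_0$, this follows from $L_j(u)\ge\mathcal Tf_{j-1}$, and we leave $j$ out of $Z$. In every other round, minimality gives $I_j\ge\tau(j)/(2m)$.

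Go through these other rounds in increasing order. Let $\pi_j$ be the policy (2) for $(j,\tau(j))$ whose sum runs over the pairs $(i,\tau(i))$ with $i$ already in $Z$. Add $j$ to $Z$ if $\langle\pi^*,g_{j,\tau(j)}\rangle-\langle\pi_j,g_{j,\tau(j)}\rangle>\alpha$. By Lemma 6, $|Z|\le U$, so each $\pi_j$ is a candidate.

If $j\notin Z$, the third term of (3) gives
$$L_j(u)\ge\tau(j)\big(\langle\pi_j,g_{j,\tau(j)}\rangle-2\alpha\big)\ge\langle\pi^*,f_{j-1}\rangle+I_j-3\alpha\tau(j),$$
and $3\alpha\tau(j)\le I_j/m$.

If $j\in Z$, we use $\tau(j)\,\mathrm{Est}(\pi^*,d_{j,\tau(j)})\ge I_j-\alpha\tau(j)\ge I_j/2$. Some $Y_r$ is at least as large as $\mathrm{Est}$, and its importance weights are at most $K^m$. Hence
$$\sum_{x\text{ probed}}\pi^*(x)p(x)\Delta_j(x)\ge\eta I_j,$$
and the second term of (3) is at least $\langle\pi^*,f_{j-1}\rangle+\eta I_j$. ■

The tree contains many bad nodes, and maximization could exploit them. The replicas prevent this.

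**Lemma 8** *We have $\mathbb E(\widehat V-V(\mathrm{root}))_+\le\varepsilon/8$.*

**Proof:** Set $C(u)=0$ at the leaves. At other nodes set $C(u)=\max_x\bar C(x)+\mathbb 1\{u\text{ bad}\}$, where $\bar C(x)$ is the average of $C$ over the replicas of $x$. By induction, $L_j(u)\le V(u)+C(u)$. At good nodes this follows from Lemma 7, and at bad nodes from $L_j(u)\le L_0(u)+1\le V(u)+1$.

We show by induction that $\|C(u)-\mathbb EC(u)\|_q\le4\delta^{1/q}$. Independent centered variables satisfy $\|\sum X_i\|_q^2\le(q-1)\sum\|X_i\|_q^2$ for $q\ge2$ (Rio, 2009). The replicas are independent and there are $(KB)^m=e^q$ exits, so
$$\Big\|\max_x|\bar C(x)-\mathbb E\bar C(x)|\Big\|_q\le e\sqrt{q/D}\cdot4\delta^{1/q}\le\delta^{1/q}.$$
Thus $\|C(u)-\max_x\mathbb E\bar C(x)\|_q\le2\delta^{1/q}$. This completes the induction, and also shows that the largest mean grows by at most $2\delta^{1/q}$ per level. Hence $\mathbb EC(\mathrm{root})\le2T\delta^{1/q}=\varepsilon/8$. ■

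In the next lemma, $X_t$ will be the delay accumulated over $t$ windows.

**Lemma 9** *Let $\xi,\eta\in(0,1]$ with $\xi\sqrt T\ge2$. Let $W_t,Z_t\subset\mathbb Z$, $1\le t\le T$, be random sets adapted to a filtration $(\mathcal F_t)$, such that*
$$|Z_t|\le U,\qquad\mathbb P(y\in W_t\mid\mathcal F_{t-1})\le\xi\quad\text{for all }y.$$
*Disable each pair $(t,y)$ with probability $\eta$, independently of the other pairs and of $\mathcal F_T$. Let $X_0=0$. At step $t$, let $X$ increase by one if $X_{t-1}\in W_t$, or if $X_{t-1}\in Z_t$ and $(t,X_{t-1})$ is not disabled. Otherwise let it stay. Then*
$$\mathbb P(X_T\ge3\xi T)\le\Big(\frac{8U}\xi+1\Big)T^3e^{1-\sqrt T/2}+\exp\Big(-\frac{\xi\sqrt T}{8}\,\eta^{8U/\xi}\Big).$$

**Proof:** Let $w=\lceil\sqrt T\rceil$ and $S=\lfloor\xi T/w\rfloor$, so that $S\ge\xi T/(2w)\ge\xi\sqrt T/4$. For $0\le k<S$, *strip* $k$ at time $t$ consists of the $w$ consecutive sites starting at its *floor* $\lfloor2\xi t\rfloor+kw$.

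Call $(t,y)$ an *obstacle* if $y\in Z_t$. It belongs to the strip that contains $y$ at time $t-1$, if there is one. There are at most $UT$ obstacles, so at least half of the strips contain at most $4Uw/\xi$ of them. Call these strips *sparse*.

*Auxiliary walkers.* In each strip, start $Q=\lfloor8U/\xi\rfloor+1$ numbered walkers on the floor. At step $t$:

- every walker at a site of $W_t$ advances by one (a *slip*);
- at each site of $Z_t\setminus W_t$, only the walker with the smallest number advances (a *push*);
- then walkers below the new floor are raised to it, and walkers above the strip are removed.

These walkers are $(\mathcal F_t)$-adapted and ignore the disabling. Each obstacle pushes at most one of them.

*Some walker survives.* For a given walker, the number $\Sigma$ of slips in a time interval of length $\ell$ satisfies $\mathbb Ee^{\Sigma}\le e^{2\xi\ell}$. So, outside an event of probability at most $QT^3e^{1-w/2}$, we have $\Sigma\le2\xi\ell+w/2-1$ for all strips, walkers and intervals. Assume that this holds.

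Suppose a walker is removed $\ell$ steps after its last visit to the floor. In that interval it was never raised, and it advanced by at least $w+2\xi\ell-1$. It was therefore pushed at least $w/2$ times. Since $Qw/2>4Uw/\xi$, some walker survives until time $T$ in every sparse strip.

*A survivor gives a small cut.* We claim the following. If walker $i$ is present at time $t$ at site $y$, there is a set $\mathcal C(t,i)$ of at most $i-1$ obstacles of its strip such that $X_t\le y$ whenever all of them are disabled.

At time $0$ take the empty set. For the induction step, let $y$ be the site of walker $i$ at time $t-1$.

- If the walker moves, keep its set, since $X$ advances by at most one.
- If it stays and $y\notin Z_t$, then also $y\notin W_t$. So $X$ cannot move from $y$ to $y+1$, and we keep the set.
- If it stays and $y\in Z_t$, then $y\notin W_t$ and a walker $i'<i$ was at $y$. Take $\mathcal C(t-1,i')\cup\{(t,y)\}$.

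This proves the claim.

Each sparse strip thus provides an $\mathcal F_T$-measurable set of at most $8U/\xi$ obstacles whose disabling forces $X_T<2\xi T+Sw\le3\xi T$. These sets are disjoint, and there are at least $S/2$ of them. The probability that none is entirely disabled is at most $(1-\eta^{8U/\xi})^{S/2}$. ■

**Lemma 10** *For all $p$ and all $b\le v\le b+1$, we have $\mathbb E|\widehat V-V|\le\varepsilon$. Given the tables, one episode of Figure 2 reaches each needed node with probability at least $1/N_1$, where $N_1=G^He^{O(\psi)}$.*

**Proof:** By Lemma 5, under any policy the leaf reached satisfies $\mathbb E[1/\omega]\le(K^2mG^m)^T$. By Markov's inequality, it is pruned with probability at most $\varepsilon/4$. So pruning changes the optimal value by at most $\varepsilon/4$.

We next bound the underestimation. Fix the tables. Draw a path $u_0,\dots,u_T$ by following $\pi^*$ in each window and choosing the replicas uniformly, and let $x_t$ be its exits. At bad nodes, take $Z$ and all the $E_j$ to be empty. With the sets of the node $u_{t-1}$, put $Z_t=\{J-j:j\in Z\}$. Let $W_t=\mathbb Z$ if an independent coin of bias $1/m$ lands heads, and let $W_t=\{J-j:x_t\in E_j\}$ otherwise.

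Lemma 9 applies with $\xi=2/m$ and the filtration of the path and the coins. Here $\eta^{8U/\xi}=e^{-O(m^8)}=H^{-o(1)}$, and $J\ge3\xi T$. Hence
$$\mathbb P(X_T\ge J)\le e^{-H^{1/3}}.$$

Put $j_t=J-X_t$, and $L_j=L_0$ for $j<0$. Suppose that $u_{t-1}$ is good and $j=j_{t-1}\ge1$. Given the past and $x_t$, the probability that $j_t=j$ is at most $\theta_j\mathbb 1\{x_t\notin E_j\}$. Since $\Delta_j\ge0$, inequality (4) gives
$$\mathbb E[L_{j_t}(u_t)\mid\text{past}]\le L_{j_{t-1}}(u_{t-1})+\tau_0+\mathbb 1\{u_{t-1}\text{ bad}\}.$$
The same inequality holds for $j\le0$ and at bad nodes, because $L_0(u)\ge\langle\pi^*,f_0\rangle$ and $f_j\le f_0+1$.

At the leaf, $L_{j_T}(u_T)\ge V(u_T)-\mathbb 1\{X_T\ge J\}$, and $V(u_T)$ has mean $V(\mathrm{root})$. Sum over $t$ and average over the tables, which are independent of the path. We obtain
$$\mathbb E(V(\mathrm{root})-\widehat V)_+\le e^{-H^{1/3}}+T\tau_0+T\delta\le\varepsilon/4.$$
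Together with Lemma 8, this proves the first claim.

From a given node, the exploration reaches a given replica of a probed exit $x$ with probability at least $p(x)K^{-k(x)}/((m+1)RD)$. For an unprobed exit, the choice $k=m$ gives at least $K^{-m}$ times this amount. So a needed node is reached with probability at least
$$\omega_0\,\big((m+1)RD\big)^{-T}K^{-mJ}=G^{-H}e^{-O(\psi)},$$
since $mJ\le6T+m$ and $\log(mRD)=O(\log\log H)$. ■

**Unknown environment.** Draw in advance a stack of independent observations for each pair $(h,a)$, and a stack of returns for each complete history. Each visit consumes the next entry. Put $\kappa=\varepsilon/H^2$ and $N_0=\lceil H^2\kappa^{-4}\rceil$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the first $N_0$ entries of every stack give frequencies and mean returns accurate to $\kappa^2$. Assume that this holds.

Let $\hat v$ be these mean returns. Obtain $\hat p$ by deleting the frequencies below $\kappa$ and renormalizing. Each observation law changes by $O(\kappa)$ in total variation, so the optimal value of $(\hat p,\hat v)$ is within $\varepsilon$ of $V$. Also $p(o\mid h,a)\ge(1-\kappa)(1-B\kappa)\hat p(o\mid h,a)$, so $p(h)\ge\hat p(h)/2$ for every history.

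Apply Lemma 10 to $(\hat p,\hat v)$, which is independent of the tables, with $b=0$. Now $L_0$ vanishes everywhere, and every $L_j$ vanishes at nodes with $\omega<\omega_0$. So the computation reads only:

- $\hat v$ at needed leaves;
- $\hat p$ at the histories of positive $\hat p$-probability in the windows of needed nodes.

Under $p$, an episode visits each of the corresponding stacks with probability at least
$$\rho=\frac{(\kappa/K)^m}{2(m+1)N_1}.$$
Given the tables, the set of stacks with visit probability at least $\rho$ is deterministic. By a Chernoff bound, $\lceil2N_0/\rho\rceil$ episodes visit each of them $N_0$ times with probability $1-o(1)$.

By Markov's inequality, $G^He^{O(\psi)}$ episodes thus estimate $V$ within $11\varepsilon$ with probability at least $3/4$. Since $s$ is arbitrary, any inverse polynomial accuracy is available. A median of $O(H)$ runs reduces the failure probability to $(KB)^{-2H}$.

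**From values to a policy.** Suppose that a deterministic policy has been fixed for the first $t$ steps. It leads to at most $B^t$ histories $h$. Let $V(h,a)$ be the optimal value after playing $a$ at $h$.

We can estimate all the $V(h,a)$ at a given $h$ within $\varepsilon/(4H)$ from $M_t=G^{H-t}e^{O(\psi)}$ episodes through $h$. If $H-t<\sqrt H$, we first pad the remaining horizon to $\lceil\sqrt H\rceil$, so that this accuracy is inverse polynomial in the horizon.

Run $O(H^2B^tM_t/\varepsilon)=G^He^{O(\psi)}$ episodes. Each one follows the fixed policy for $t$ steps, and is then handed to the estimator of the history it has reached. With probability $1-o(1/H)$, every history of probability at least $\varepsilon/(2HB^t)$ receives $M_t$ episodes and accurate estimates. At each history that received $M_t$ episodes, choose the action with the largest estimate. Elsewhere choose any action.

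The expected loss at depth $t$ is then at most $\varepsilon/(2H)+\varepsilon/(2H)$. After $H$ stages, with probability $1-o(1)$,
$$V-V^\pi=\sum_{t<H}\mathbb E^\pi\Big[\max_aV(h_t,a)-V(h_t,a_{t+1})\Big]\le\varepsilon.$$
Since $\psi=o(H/(\log H)^{1/10})$, Theorem 3 follows. ■

## Appendix B. Proof of Theorem 4

Let $N(e)$ be the smallest number of episodes, of any length, with which $V$ can be estimated within $e$ with probability $3/4$ in every discounted environment. Then $N(e)=0$ for $e\ge\bar V:=\gamma/(1-\gamma)$. Fix $\Lambda\ge3$ and put
$$H=\left\lceil\frac{\Lambda}{\log1/\gamma}\right\rceil,\qquad\theta=H\,\frac{\log G+1/\Lambda}{\Lambda-\log4}.$$
We take $\gamma$ close to $1$, so that $H$ is large and $\theta\ge2$. We prove that $N(e)\le Ce^{-\theta}$ for some $C$ independent of $e$.

Let $e<\bar V$, and assume the bound for all accuracies at least $2e$. Put $d=e\gamma^{-H}/4\ge2e$ and $\phi=1/(HB^H)$. For a history $x$ of length $H$, let $\mu(x)$ be the discounted sum of the mean rewards along $x$, and let $V_x$ be the optimal value of the environment started at $x$. Then
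$$V=\mathcal T\big(x\mapsto\mu(x)+\gamma^HV_x\big).$$

*The first $H$ steps.* With uniform actions, $C'\kappa^{-2}$ episodes give empirical versions $\hat p$ and $\hat\mu$ such that, with probability $0.99$,
$$\sum_x|\hat p(x)-p(x)|\le\kappa,\qquad\sum_x\hat p(x)|\hat\mu(x)-\mu(x)|\le\kappa.$$
Here $C'$ does not depend on $\kappa$. Indeed, after $M$ episodes, a parameter at a history $h$ has expected error of order $(Mp(h))^{-1/2}$, and it enters these sums, after telescoping, with a weight of order $p(h)$.

Take $\kappa=ce$, with $c$ independent of $e$ and so small that $\kappa\le(1-\gamma)e/4$ and $2\kappa\le\min(\phi,1/N_1,Hd\phi/\bar V)$. Here $N_1$ comes from Lemma 10 with $s=2$. Replacing $(p,\mu)$ by $(\hat p,\hat\mu)$ changes $V$ by at most $e/4$.

*Coarse values.* Call $x$ *heavy* if $\hat p(x)\ge\phi$, and *light* otherwise. Estimate each $V_x$ within
$$e_x=Hd\max(1,\phi/\hat p(x))$$
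by a median of $O(H)$ runs, reaching $x$ with uniform actions. Samples are required only if $e_x<\bar V$. In that case $\hat p(x)\ge2\kappa$, so $p(x)\ge\hat p(x)/2$. Since $e_x^{-\theta}/\hat p(x)\le(Hd)^{-\theta}/\phi$, all these estimates are completed and accurate with probability $0.98$ after
$$O(H^3)(KB)^H\,C(Hd)^{-\theta}$$
episodes. Under any policy, the light histories contribute an error of at most $\gamma^HB^HHd\phi=\gamma^Hd$.

*Fine values.* For each heavy $x$, define an estimate of $V_x$ within $d$ as a median of $O(H)$ runs on its own independent supply of episodes. Project it onto the coarse confidence interval, which has length $2Hd$. All these estimates are accurate with probability $0.99$.

Let $v(x)$ be $\hat\mu(x)$ plus $\gamma^H$ times this estimate, and define $b(x)$ in the same way from the lower end of the interval. For light $x$, define $v(x)=b(x)$ from the coarse estimate.

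Apply Lemma 10 to $\hat p$, after dividing $b$ and $v$ by $2Hd\gamma^H$. With probability $1-2/H$, the error is at most $\gamma^Hd$. The fine estimates have to be computed only at needed leaves. These satisfy $\hat p(x)\ge1/N_1\ge2\kappa$, so under $p$ they are reached with probability at least $1/(2N_1)$. With probability $0.99$, this takes $O(H^2)N_1Cd^{-\theta}$ episodes.

*Conclusion.* With probability at least $3/4$, the total error is at most $e/4+3\gamma^Hd=e$. Since $d^{-\theta}\le G^{-H}\exp(-H/\Lambda)\,e^{-\theta}$, we get
$$N(e)\le C'(ce)^{-2}+Ce^{-\theta}\cdot O(H^3)\,\big[(KB)^HH^{-\theta}+N_1\big]\,G^{-H}\exp(-H/\Lambda).$$
For large $H$, the factor that multiplies $Ce^{-\theta}$ is at most $1/2$. The induction therefore closes with $C=2C'c^{-2}\bar V^{\theta-2}$.

Finally, truncate the environment at a depth $O(\log1/e)$, and estimate each $V(a)$ by a median of $O(\log1/e)$ runs. This gives $\mathbb Er_n=O(e)$ with $n=O(e^{-\theta}\log^2(1/e))$. As $\gamma\to1$ and then $\Lambda\to\infty$, the product $\theta\log(1/\gamma)$ tends to $\log G$. This proves the theorem. ■

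## Appendix C. Proofs of the lower bounds

**Proof of Theorem 1:** For the first term, let the observations be constant, and give return $1$ to one uniformly random action sequence and $0$ to the others. The agent outputs that sequence with probability at most $(N+1)/K^H$.

For the second term, we use uniform observations and two actions, the others being duplicates. Let $F=H^4$ and $\ell=\lceil20\log H\rceil$.

*Locks.* A polynomial that approximates the OR of $M$ bits within $1/3$ has degree $\Omega(\sqrt M)$ (Nisan and Szegedy, 1994). By linear programming duality, for some power of two $M=O(F^2)$ there are two laws on $\{0,1\}^M$ with the following properties. They agree on every $F$ coordinates, and the probabilities $v_0,v_1$ that the OR equals $1$ satisfy $v_1-v_0>2/3$.

A *lock* of type $i\in\{0,1\}$ is an environment of depth $O(\log H)$. In its first steps the actions are ignored, and the observations select one of at least $H^3$ vectors, drawn independently from law $i$. The next $\log_2M$ actions select a coordinate, which is the return. By Hoeffding's inequality, its value is within $0.01$ of $v_i$ except with probability $e^{-\Omega(H^3)}$. Any $F$ returns of a lock have the same joint law under both types.

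*The tree.* Above the locks we place $Q$ windows of length $\ell$, with $\ell Q=H-O(\log H)$. Each window has a type, and each of its histories independently *opens* some actions.

- In type $1$, it opens one action, chosen uniformly.
- In type $0$, it opens both actions or neither, with probability $1/2$ each.

An exit receives type $1$ if all its actions are open, and type $0$ otherwise. An independent window or lock of that type is attached to it.

*Values.* Suppose first that each lock pays its type. A root of type $1$ then has value $1$.

In a window of type $0$, let $Y_i$ be the largest probability of playing $i$ open actions in a row. Then $Y_i$ is a fair Bernoulli variable times the maximum of two independent averages of $B$ copies of $Y_{i-1}$. For $i\ge2$ we have $(\mathbb EY_{i-1})^2\le\mathbb EY_{i-1}^2/2$, so
$$\mathbb EY_i^2\le\tfrac1B\mathbb EY_{i-1}^2+\big(1-\tfrac1B\big)(\mathbb EY_{i-1})^2\le\tfrac34\mathbb EY_{i-1}^2 .$$
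Thus $\iota:=\|Y_\ell\|_2=o(H^{-2})$.

The value of $t$ levels of windows under a root of type $0$ is stochastically dominated by $C_t$. Here $C_0=0$, and $C_t$ is $Y_\ell$ plus $\mathcal T$ applied to independent copies of $C_{t-1}$. Averaging $B$ independent copies and taking the maximum of two such averages multiplies the variance by at most $2/B\le1$. It raises the mean by at most the standard deviation. So $C_t$ has standard deviation at most $t\iota$, and $\mathbb EC_Q\le Q(\iota+\ell Q\iota)=o(1)$.

With the actual locks, and with probability $1-o(1)$, we therefore have $V\ge v_1-0.01$ for a root of type $1$ and $V\le v_0+0.02$ for a root of type $0$.

*Indistinguishability.* Define the *width* of a set $S$ of locks recursively. At a lock it is $1$ if the lock is in $S$, and $0$ otherwise. At a history it is the sum over actions of the maximum over observations of the widths of the children.

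We claim that if $S$ has width less than $2^t$ below $t$ levels of windows, the law of the types in $S$ does not depend on the type of the root. For $t=0$ the set is empty. For $t\ge1$, by induction, only the types of the exits of width at least $2^{t-1}$ matter. No two such exits first differ at an action, since the width would then be at least $2^t$. So they involve at most one action at each history. Under both types these actions are open independently with probability $1/2$, which proves the claim.

Draw the observations in advance, in stacks. By a Chernoff bound and a union bound, the following holds with probability $1-o(1)$: in every stack and for every $i\ge F$, no observation occurs $i$ times before position $(1-1/H)Bi$. Let $S$ be the set of locks visited more than $F$ times. By induction from the locks upwards,
$$N\ge F\big((1-1/H)B\big)^{\ell Q}\,\mathrm{width}(S)\ge B^{\ell Q}\,\mathrm{width}(S).$$

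Suppose that $N<B^{\ell Q}2^Q$, and fix such stacks and the randomness of the agent. Each transcript determines a set $S$ of width less than $2^Q$. Given all the types, its probability depends only on the types in $S$. So it is equally likely under both types of root.

Hence $V$ cannot be estimated within $1/4$ with probability $2/3$ from fewer than $B^{\ell Q}2^Q$ episodes. But an agent as in the theorem provides such an estimate with $O(1)$ further episodes, by running its policy. Since $Q\sim H/(20\log H)$ and $(\log2)/20>1/30$, the result follows. ■

**Proof of Theorem 2:** If $G=K$, let $h$ be minimal with $K^h\ge4n$. Use constant observations, and give a single reward $1$ at the end of a uniformly random sequence of $h$ actions. Compare with the run in which all rewards vanish. That run contains the sequence with probability at most $1/4$, and recommends its first action with probability at most $1/2$. So $\mathbb Er_n\ge\gamma^h/4$.

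If $G=B$, fix an integer $k\ge1/\zeta$. The function $|z|$ is not a polynomial on $[-1,1]$. By duality, there are laws $\mu_0,\mu_1$ on this interval with the same first $k$ moments and $\int|z|\,d\mu_1>\int|z|\,d\mu_0$. Let $h$ be minimal with $B^{hk}\ge10n^{k+1}$, and let $\chi:A\to\{-1,1\}$ be onto.

Draw $a^*\in A$ uniformly. For $a\in A$ and $o\in O^h$, draw $z(a,o)$ independently, from $\mu_1$ if $a=a^*$ and from $\mu_0$ otherwise. The observations are uniform. The only reward comes at step $h+1$, and it is Bernoulli with mean
$$\tfrac12\big(1+\chi(a_{h+1})\,z(a_1,o_1\cdots o_h)\big).$$
Then $V(a)=\frac12\gamma^{h+1}\big(1+B^{-h}\sum_o|z(a,o)|\big)$. With probability $1-o(1)$, every action other than $a^*$ thus has regret $\Omega(\gamma^h)$.

There are at most $n$ episodes, and we draw their observation strings in advance. With probability at least $1-n^{k+1}B^{-hk}\ge0.9$, no string occurs more than $k$ times. In that case the law of the transcript involves only the first $k$ moments of each $z(a,o)$, so it does not depend on $a^*$. The recommendation is therefore wrong with probability at least $0.45$, and
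$$\mathbb Er_n=\Omega(\gamma^h)=\Omega\Big(n^{-(1+1/k)\frac{\log1/\gamma}{\log B}}\Big).\qquad■$$
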